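# The Clustering Threshold of Interacting Copies of Random Hypergraph Bicoloring at Large k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angelini, Budzynski and Ricci-Tersenghi found numerically that a ferromagnetic coupling between two copies of the bicoloring problem on random 5-uniform hypergraphs lowers the clustering threshold. We prove that on $k$-uniform hypergraphs with $k$ large, coupling can lower this threshold at leading order, for any number $y\ge2$ of copies. Fix $y$, and let the coupling penalize one dissenting copy by a factor $k^{-\theta+o(1)}$, with $0\le\theta<1$. Then the clustering threshold is
$$\Big(\max\{1-\theta,\,1/y\}+o_k(1)\Big)\,\frac{2^{k-1}\ln k}{k},$$
which can be $y$ times smaller than that of one copy. Below it, point-to-set correlations vanish. Above it, on the same density scale, the measure shatters and local dynamics started at equilibrium is trapped for an exponential time. We also treat the limit of many copies. For a fixed coupling $\gamma>1$, large $k$, and $y$ above an explicit exponential in $k$, replica symmetry already fails at density $3/\ln k$. The proofs concern the Gibbs measure on the random hypergraph and do not assume the cavity ansatz.

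## I. Introduction

As the density $\alpha$ of constraints of a random constraint satisfaction problem grows, the uniform measure on its solutions splits into clusters well before solutions disappear [2]. The density $\alpha_d$ at which this happens marks the onset of point-to-set correlations [3], which prevent fast relaxation of local reversible dynamics [4]. For the bicoloring of $k$-uniform hypergraphs, $\alpha_d\sim2^{k-1}\ln k/k$ as $k\to\infty$ [5, 6]. The subleading terms were studied in [7], and for $k$-SAT in [8]. For a large class of spin systems on random regular graphs, simulated annealing is now known to sample throughout the interior of the unclustered phase [9].

The threshold belongs to a measure, so one may try to move it by re-weighting the solutions [10, 11]. A prominent proposal is to couple $y$ copies of the instance ferromagnetically. This favors solutions surrounded by many others, and was conjectured to make the landscape easier to explore [12, 13]. It does help in some inference problems [14, 15].

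Angelini, Budzynski and Ricci-Tersenghi [1] tested the proposal on hypergraph bicoloring. Solving the cavity equations numerically for $y=2$ and $k=5$, they found that the coupling lowers $\alpha_d$. They left open the case of more copies and the limit of large $y$. The loss they observed might have been a small correction, or a feature of two copies that more copies would remove.

We show that for large $k$ it is neither. Theorem 1 determines the leading order of $\alpha_d$ for every fixed $y$, for couplings below the scale at which the copies are expected to lock together. A suitable coupling divides the threshold by $y$. Theorem 2 treats a fixed coupling $\gamma>1$ and exponentially many copies. There the threshold falls from order $2^k\ln k/k$ to a value that tends to zero with $k$.

Phase diagrams of coupled replicas have long been studied in mean-field glasses by non-rigorous methods [16]. Our proofs use the comparison with a planted model from [5], the expansion arguments developed for frozen variables [17, 18], the relation between length and time scales from [4], and a cavity contraction in the spirit of [19]. Two features of the coupled model need further ideas. First, its replica symmetric messages depend on the local structure of the hypergraph [1], so the planted model describes it only approximately. We obtain exact non-reconstruction by contracting around the true marginals, without identifying them. Second, below the single-copy threshold a typical variable of one copy is not frozen by the constraints. The gap between clusters comes instead from comparing two typical configurations symmetrically.

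Section II defines the model, Section III states the results and Section IV discusses their limits. The proofs are in the appendices.

## II. Set-up of the Problem

### A. Definition of the model

The random hypergraph $G$ has $N$ vertices, also called sites, and a Poisson number of hyperedges with mean $\alpha N$. The hyperedges are independent uniform $k$-subsets. A solution is a configuration $\underline\sigma\in\{\pm1\}^N$ with no monochromatic hyperedge, and $\mathcal S(G)$ is the set of solutions. We measure the density by
$$\lambda=k\alpha\,2^{1-k}.$$
"With high probability" (w.h.p.) refers to $N\to\infty$ with all other parameters fixed.

The $y$ copies define at each site a super-spin $X_i=(\sigma_i^1,\dots,\sigma_i^y)$. For $\gamma\ge0$, let $\nu$ be the probability measure on patterns $\chi\in\{\pm1\}^y$ given by
$$\nu(\chi)\propto\exp\Big(\frac{\gamma}{2y}\sum_{s\ne t}\chi^s\chi^t\Big),$$
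where the sum is over ordered pairs. The measure introduced in [1] is
$$\mu(\underline X)=\frac1Z\prod_{i=1}^N\nu(X_i)\prod_{s=1}^y\mathbf 1\{\underline\sigma^s\in\mathcal S(G)\}.\tag{1}$$
We write $\langle\cdot\rangle$ for averages under $\mu$, and $\mu_i$ for the marginal of $X_i$. The measure is invariant under permutations of the copies and under the global spin flip. At the densities considered below, $G$ has solutions w.h.p.; when it has none we set $\mu=\nu^{\otimes N}$. The distance between two configurations is the number of sites at which their super-spins differ.

### B. Strength of the coupling

A pattern is *unanimous* if all its components agree. Put
$$\varepsilon=e^{-2\gamma(y-1)/y}.$$
A pattern with $n$ dissenting copies has weight $\varepsilon^{n(y-n)/(y-1)}$ relative to a unanimous one. Hence:

- the unanimous patterns are the heaviest, and each has $\nu(\chi)\ge2^{-y}$;
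- a pattern with one dissenting copy has $\nu(\chi)\ge2^{-y}\varepsilon$;
- every non-unanimous pattern has $\nu(\chi)\le\varepsilon$.

### C. Clustering and replica symmetry

For $R\ge1$, let $\eta_i^R$ be the conditional law of $X_i$ under $\mu$, given all super-spins at graph distance at least $R$ from $i$. The point-to-set correlation is
$$D_R=\limsup_{N\to\infty}\,\mathbb E\Big\langle\frac1N\sum_i\|\eta_i^R-\mu_i\|_1^2\Big\rangle .$$
It is non-increasing in $R$. The clustering threshold is
$$\alpha_d(k,y,\gamma)=\inf\{\alpha:\ \lim_{R\to\infty}D_R>0\}.$$
The cavity method identifies it with the appearance of a non-trivial solution of the 1RSB equations at Parisi parameter 1 [3], which is the criterion used in [1].

We call $\mu$ *replica symmetric* if, for every fixed $\ell$, the joint law of the super-spins at $\ell$ uniformly random sites approaches the product of their marginals in expected total variation. Random sites are far apart, so $D_R\to0$ implies replica symmetry. A failure of replica symmetry at density $\alpha$ therefore gives $\alpha_d\le\alpha$.

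## III. Results

### A. Phase diagram for a fixed number of copies

**Theorem 1.** *Fix $y\ge2$, $\theta\in[0,1)$ and $\delta\in(0,1)$. Let $\gamma=\gamma_k\ge0$ be such that $\varepsilon=k^{-\theta+o(1)}$, and put*
$$c_*=\max\{1-\theta,\ 1/y\}.$$
*The following hold for all sufficiently large $k$.*

*(i) If $0<\lambda\le(c_*-\delta)\ln k$, then $D_R\to0$ exponentially fast in $R$.*

*(ii) Suppose $(c_*+\delta)\ln k\le\lambda\le\delta^{-1}\ln k$, and put $x=k^{-1-\delta/4}$. There is $\tau_0>0$, independent of $N$, such that w.h.p. all but $e^{-\tau_0N}$ of the mass of $\mu$ lies in clusters with the following properties.*

- *Each cluster has mass at most $e^{-N/2}$ and diameter at most $xN/5$.*
- *Distinct clusters are at distance greater than $xN$.*
- *A Markov chain that preserves $\mu$, changes at most $xN$ sites per step and starts from $\mu$ stays w.h.p. in its initial cluster for $e^{\tau_0N/2}$ steps.*

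*Moreover, $D_R\ge1-1/k$ for every $R$.*

*In particular, $\alpha_d(k,y,\gamma_k)=(c_*+o_k(1))\,2^{k-1}\ln k/k$.*

For two copies and $\gamma=\theta\ln k$, the threshold decreases linearly in $\theta$ until $\theta=1/2$. For $1/2\le\theta<1$ it is half the threshold of one copy. With $y$ copies, the plateau is at $1/y$.

The formula has a simple interpretation. Call a hyperedge *critical for $(i,s)$* if it contains $i$ and all its other vertices have spin $-\sigma_i^s$ in copy $s$. Each pair $(i,s)$ has approximately a Poisson number of critical hyperedges, with mean $\lambda$. Such a hyperedge carries information about $\sigma_i^s$ only if its other $k-1$ spins are known. Information therefore survives when the uncertainty per spin is well below $1/k$.

When $\theta<1$, the copies differ enough to have essentially different critical hyperedges. There are then two main sources of uncertainty. All copies at a site may flip together, which is allowed with probability $e^{-y\lambda}$. Or one copy may dissent, which is allowed with probability $e^{-\lambda}$ and costs $\varepsilon$. The transition occurs at
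$$e^{-y\lambda}+\varepsilon e^{-\lambda}\approx1/k,$$
that is, at $\lambda\approx c_*\ln k$. The coupling lets the constraints of each copy hold the other copies in place.

### B. The limit of many copies

Now fix $\gamma>1$, and let $p\in(0,1/2)$ solve $1-2p=\tanh(\gamma(1-2p))$. For large $y$, this is the typical fraction of dissenting copies under $\nu$. For an integer $0\le j<k/2$, define
$$b_j=2^{1-k}\sum_{l\le j}\binom kl,\qquad \alpha_j=\frac{\ln2}{-\ln(1-b_j)},\qquad g_j=p^j(1-p)^{k-j}.$$
Here $b_j$ is the probability that the minority color appears at most $j$ times among $k$ fair spins. The density $\alpha_j$ is the first-moment bound for avoiding such hyperedges.

**Theorem 2.** *For every $\gamma>1$ there are $C_0$ and $k_0$ with the following property. If*
$$k\ge k_0,\qquad 0\le j\le k/2-C_0,\qquad y\ge k/g_j,\qquad 2\alpha_j\le\alpha\le2^k/k^6,$$
*then $\mu$ is not replica symmetric.*

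**Corollary 3.** *Fix $\gamma>1$, and let $H$ be the binary entropy in natural units.*

*(a) For fixed $t\in(0,1/2)$ and $y\ge k\,p^{-tk}(1-p)^{-(1-t)k}$,*
$$\alpha_d(k,y,\gamma)\le\exp\big(k(\ln2-H(t))+o(k)\big).$$

*(b) For $k$ large and every $y\ge k\,(p(1-p))^{-k/2}$,*
$$\frac1{k(k-1)}\le\alpha_d(k,y,\gamma)\le\frac3{\ln k}.$$

*Proof.* For (a), take $j=\lfloor tk\rfloor$ and use $\alpha_j\le\ln2/b_j$. For (b), take $j=\lfloor k/2-C_0\rfloor$. Then $1-b_j=O(k^{-1/2})$, so $2\alpha_j\le(4\ln2+o(1))/\ln k$. Below density $1/(k(k-1))$ the hypergraph is subcritical, so $D_R\to0$. ∎

The mechanism differs from that of Theorem 1. With many copies, a hyperedge on which the majority spins are unbalanced is likely to be violated in some copy. The majority spins thus face a much stricter constraint than bicoloring, and this constraint becomes unsatisfiable at a much lower density.

## IV. Discussion and Perspectives

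For large $k$, the loss found in [1] can occur at leading order, and it can be made larger by adding copies. If $0<\theta<1$, there is a range of densities in which one copy has no point-to-set correlations while the coupled system is shattered. In the regimes covered here, any algorithmic benefit of coupling cannot be explained by a larger unclustered phase. Our results concern equilibrium. They do not exclude that an out-of-equilibrium search profits from the coupling.

Several questions remain open.

- Theorem 1 does not cover $\theta\ge1$. For $\theta>1$ we expect the copies to lock together and the threshold to return to its single-copy value, as it does at large coupling in [1].
- A fixed $\gamma$ corresponds to $\theta=0$. Theorem 1 then says that the leading order is unchanged, and does not give the sign of the correction.
- The arguments do not apply to small values such as $k=5$. At large $k$ and fixed $y$, the correlation passes from $0$ to at least $1-1/k$ within a window of relative width $o_k(1)$. A continuous onset like the one seen in [1] would have to lie inside this window.
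- Theorem 2 gives upper bounds only. We do not know whether $\alpha_d$ tends to the percolation threshold $1/(k(k-1))$ as $y\to\infty$.

## Appendix A: Comparison with the planted model

### 1. A lower bound on the partition function

We use one known fact about a single copy [20]. For $k$ large and $\alpha\le2^{k-3}$,
$$\frac1N\ln|\mathcal S(G)|\to\ln2+\alpha\ln(1-2^{1-k})\quad\text{in probability.}$$
It is stated there for a fixed number of hyperedges, and passes to the Poisson model by monotonicity.

**Lemma 4.** *For $k$ large, $\alpha\le2^{k-3}$, and all $y$ and $\gamma\ge0$, w.h.p.*
$$Z\ge\exp\big(Ny\alpha\ln(1-2^{1-k})-o(N)\big).$$

*Proof.* By the Hubbard–Stratonovich identity, $\nu$ is a mixture over a field $h$ of laws under which the copies are i.i.d. with mean $\tanh h$. Give the sites independent fields, and let $P(\underline h)$ be the conditional probability that one copy is a solution. Under $\nu^{\otimes N}$, each copy is uniform on $\{\pm1\}^N$. Jensen's inequality gives
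$$Z=\mathbb E_{\underline h}P(\underline h)^y\ge\big(\mathbb E_{\underline h}P(\underline h)\big)^y=\big(2^{-N}|\mathcal S(G)|\big)^y.\qquad∎$$

### 2. Transfer of rare events

In the rest of Appendix A and in Appendices B and C, we work under the assumptions of Theorem 1, with $\lambda\le\delta^{-1}\ln k$. Constants $C$ depend only on $y,\theta,\delta$.

The letter $\tau$ denotes a positive quantity at most $e^{-k^\zeta}$, for some $\zeta>0$ depending only on $y,\theta,\delta$. It does not depend on $N$ or $R$. It may change from line to line, so it absorbs powers of $k$. We also fix
$$\tau_0=\exp(-k^{(1-\theta)/2}).$$

Let $\hat\nu$ be the empirical distribution of the super-spins of $\underline X$. Let $m=(m^1,\dots,m^y)$, with $m^s=N^{-1}\sum_i\sigma_i^s$.

In the *planted model* $\mathbb P_*$, we first draw $\underline X$ from $\nu^{\otimes N}$. We then draw $G$ from the Poisson process restricted to hyperedges that are monochromatic in no copy.

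**Lemma 5.** *Let $\mathcal B$ be a set of pairs $(G,\underline X)$ with $\mathbb P_*(\mathcal B)\le e^{-4\tau_0N}$ for large $N$. Then w.h.p.*
$$\mu\{\underline X:(G,\underline X)\in\mathcal B\}\le e^{-\tau_0N}.$$

*Proof.* By Lemma 4, w.h.p. $Z\ge e^{-N(y\lambda/k+\tau_0)}$.

Call $\underline X$ *spread* if, for all $s\ne t$, each of the four values of $(\sigma_i^s,\sigma_i^t)$ occurs at a fraction at least $2^{-y-1}\varepsilon$ of the sites. Each value has $\nu$-probability at least $2^{-y}\varepsilon$. By the Chernoff bound, the configurations that are not spread have $\nu^{\otimes N}$-probability at most $e^{-\varepsilon N/C}$. Since $\varepsilon\gg\lambda/k+\tau_0$, their $\mu$-mass is w.h.p. at most $e^{-2\tau_0N}$.

Let $\underline X$ be spread, and let $v(\underline X)$ be the probability that a uniform hyperedge is monochromatic in some copy. Up to $O(1/N)$, it is monochromatic in copy $s$ with probability at least $2^{1-k}$, by convexity. Given this, it is monochromatic in another given copy with probability at most
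$$2(1-2^{-y-1}\varepsilon)^k\le\exp(-k^{1-\theta-o(1)}).\tag{A1}$$
Bonferroni's inequality gives $\alpha v(\underline X)\ge y\lambda/k-\tau_0$ for large $N$.

The probability that all copies of $\underline X$ solve $G$ is $e^{-\alpha Nv(\underline X)}$. Conditionally on this event, $G$ has the planted law. Hence
$$\mathbb E\big[Z\,\mu(\mathcal B\cap\text{spread})\big]\le e^{-N(y\lambda/k-\tau_0)}\,\mathbb P_*(\mathcal B),$$
where $Z=0$ if $G$ has no solution. Markov's inequality and the lower bound on $Z$ finish the proof. ∎

Call $\underline X$ *regular* if $\|\hat\nu-\nu\|_1\le\tau_0^{1/3}$. By Hoeffding's inequality, irregularity has planted probability at most $\exp(-\tau_0^{2/3}N/C)$, which is much less than $e^{-4\tau_0N}$. A regular configuration is spread and has $|m|\le\tau$.

### 3. Critical hyperedges

Fix a regular $\underline X$ and draw $G$ from the planted law. Before restriction, the hyperedges critical for $(i,s)$ have total intensity $\lambda(1\pm m^s)^{k-1}+O(1/N)$. By the estimate (A1), with $k-1$ in place of $k$, only a fraction $\tau$ of them have their other $k-1$ vertices monochromatic in a second copy. For large $N$ we conclude:

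- **(P1)** The number of hyperedges critical for $(i,s)$ is Poisson with mean $\lambda+O(\tau)$.
- **(P2)** The number of hyperedges critical for $i$ in at least one copy is Poisson with mean $y\lambda+O(\tau)$.

A hyperedge is critical for at most one site in each copy, hence for at most $y$ sites.

We use the following inequality [21]. Let $Y_1,\dots,Y_N$ be indicators that are functions of independent random variables, each variable affecting at most $y$ of them. Then
$$\mathbb P\Big(\Big|\sum_i(Y_i-\mathbb EY_i)\Big|\ge tN\Big)\le2e^{-2t^2N/y}.\tag{A2}$$
Given $\underline X$, it applies whenever $Y_i$ depends only on the hyperedges critical for $i$. For $t\ge k^{-C}$, the bound is small enough for Lemma 5.

## Appendix B: Shattering

We prove Theorem 1(ii). Let $K=\lceil300y/\delta\rceil$.

### 1. Two properties of typical configurations

Call a site $i$ *weak* in either of the following cases:

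- $X_i$ is not unanimous, and for some $s$ fewer than $K$ hyperedges are critical for $(i,s)$;
- fewer than $K$ hyperedges in total are critical for $i$.

Call $\underline X$ *good* if all its copies are solutions and the following hold.

- **(G1)** There are at most $xN/20$ weak sites.
- **(G2)** For every set $T$ of at most $xN$ sites, fewer than $KxN/(20y)$ hyperedges are critical for a site of $T$ and contain a second site of $T$.

Fix a regular $\underline X$ in the planted model. A fraction at most $C\varepsilon$ of its sites are non-unanimous. By (P1) and (P2), the expected fraction of weak sites is at most
$$C\lambda^K\big(\varepsilon e^{-\lambda}+e^{-y\lambda}\big)\le k^{-1-\delta+o(1)}\ll x.$$
By (A2), property (G1) fails with probability at most $e^{-x^2N/C}$.

For (G2) it suffices to take $|T|=\lfloor xN\rfloor$. Consider a hyperedge critical for $(i,s)$. Before restriction, its other vertices are drawn uniformly from at least $N/3$ sites. The number of hyperedges counted in (G2) is therefore Poisson with mean at most
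$$xN\cdot y\cdot2\lambda\cdot3kx\le k^{-\delta/5}xN.$$
It reaches $n=KxN/(20y)\ge15xN/\delta$ with probability at most $k^{-\delta n/5}\le k^{-3xN}$. There are at most $(e/x)^{xN}\le k^{2xN}$ sets $T$, so (G2) fails with probability at most $k^{-xN}$.

By Lemma 5, w.h.p. the good configurations have $\mu$-mass at least $1-e^{-\tau_0N}$.

### 2. The gap

**Lemma 6.** *Two good configurations at distance at most $xN$ are at distance at most $xN/5$.*

*Proof.* Let $T$ be the set of sites where $\underline X$ and $\underline X'$ differ. Let $U$ consist of the sites $i\in T$ such that $X_i$ is not unanimous or $X_i'=-X_i$.

Suppose that copy $s$ flips at $i$. Every hyperedge critical for $(i,s)$ in $\underline X$ must then contain a second site of $T$, since otherwise it would be monochromatic in $\underline X'$. So each site of $U$ that is not weak in $\underline X$ has at least $K$ critical hyperedges containing a second site of $T$. A hyperedge serves at most $y$ sites. By (G2) there are at most $xN/20$ such sites, and (G1) gives $|U|\le xN/10$.

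Define $U'$ by exchanging the roles of $\underline X$ and $\underline X'$. The same bound holds for $U'$. Two distinct unanimous patterns are opposite, so $T=U\cup U'$. ∎

By Lemma 6, being at distance at most $xN/5$ is an equivalence relation on good configurations. Its classes are the clusters, and they have the stated diameter and separation.

Within a cluster, the first copy lies in a Hamming ball of radius $xN$. The first copy is uniform under $\nu^{\otimes N}$, so the cluster has mass at most $2^{-N}(e/x)^{xN}/Z$. This is at most $e^{-N/2}$ by Lemma 4.

A stationary chain visits only good configurations during $e^{\tau_0N/2}$ steps, except with probability $O(e^{-\tau_0N/2})$. If its steps have length at most $xN$, it cannot change cluster during this time.

### 3. Point-to-set correlations

We adapt an argument of [4]. Fix $R$, and let $E_i$ be the conditional expectation given the sites at distance at least $R$ from $i$. Consider the block dynamics with generator $\sum_i(E_i-I)$, semigroup $P_t$, and Dirichlet form $\mathcal E(g)=\sum_i\|g-E_ig\|^2$. Norms are in $L^2(\mu)$.

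Take $f_i=\sigma_i^1$ and $g=P_tf_i$. The spectral theorem gives $\mathcal E(g)\le1/t$, so
$$\langle f_i\,P_tf_i\rangle=\langle(E_if_i)\,g\rangle+\langle f_i\,(g-E_ig)\rangle\le\|E_if_i\|+t^{-1/2}.$$

W.h.p. every block has size $o(N)$, and for fixed $t$ the dynamics makes $O(N)$ updates. It therefore stays in its cluster, which gives
$$\frac1N\sum_i\langle f_i\,P_tf_i\rangle\ge1-\frac{2x}5-o(1).$$
By spin-flip symmetry $\langle f_i\rangle=0$, so $|E_if_i|\le\|\eta_i^R-\mu_i\|_1$. Let $N\to\infty$ and then $t\to\infty$, and apply Jensen's inequality. We obtain $D_R\ge(1-2x/5)^2\ge1-1/k$. This proves Theorem 1(ii). ∎

## Appendix C: Absence of correlations below the threshold

We prove Theorem 1(i) by showing that $D_{R+1}\le\tau D_R$ for every $R\ge1$. Fix $R$ and write
$$\eta_j=\eta_j^R,\qquad\Delta=\frac1N\sum_j\|\eta_j-\mu_j\|_1^2,\qquad V=\limsup_{N\to\infty}\mathbb E\langle|m|^2\rangle.$$
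For a law $\eta$ and a function $f$, $\eta(f)$ denotes the mean of $f$. Additive terms $o(1)$ vanish as $N\to\infty$.

### 1. A priori estimates

**Lemma 7.** *Let $u=k^{-1+\delta/2}$. With probability tending to one over $G$ and $\underline X\sim\mu$:*

*(a) $\underline X$ is regular, $N^{-1}\sum_j\eta_j=\hat\nu+o(1)$, and $\|N^{-1}\sum_j\mu_j-\nu\|_1\le\tau$;*

*(b) $N^{-1}\sum_j\operatorname{Var}_{\eta_j}(\sigma^s)\ge u$ for every copy $s$.*

*Proof.* Let $f_j$ be uniformly bounded functions of the spins within distance 1 of $j$. With $E_j$ as in Appendix B, the centered variables $f_j-E_jf_j$ are orthogonal under $\mu$ for sites at distance greater than $2R$. Only $o(N^2)$ pairs are closer than this, so
$$\frac1N\sum_j(f_j-E_jf_j)\to0\quad\text{in probability.}\tag{C1}$$

Regularity holds by Lemma 5. Applying (C1) to $f_j=\mathbf 1\{X_j=\chi\}$ gives the second claim of (a). The third follows from $N^{-1}\sum_j\mu_j=\langle\hat\nu\rangle$.

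For (b), put $f_j=\operatorname{Var}_{\eta_j^1}(\sigma^s)$. The law of total variance gives $\operatorname{Var}_{\eta_j}(\sigma^s)\ge E_jf_j$. By (C1), it is enough to show $N^{-1}\sum_jf_j\ge2u$. There are two cases.

Suppose $c_*=1/y$. At a site with no critical hyperedge, $\eta_j^1=\nu$ and $f_j=1$. By (P2), (A2) and Lemma 5, such sites form a fraction at least $e^{-y\lambda}/2\ge k^{-1+\delta}/2$.

Suppose $c_*=1-\theta$. Consider a unanimous site with no hyperedge critical for $(j,s)$. The law $\eta_j^1$ is $\nu$ conditioned on a set that contains $X_j$ and the pattern obtained from it by flipping copy $s$. Hence $f_j\ge4^{1-y}\varepsilon$. By (P1), (A2) and Lemma 5, such sites form a fraction at least $2^{-y}e^{-\lambda}$. Finally, $\varepsilon e^{-\lambda}\ge k^{-1+3\delta/4}$ for large $k$. ∎

### 2. Adding a site

Let $G^+$ be the random hypergraph on $N+1$ sites, with averages $\langle\cdot\rangle^+$. Remove a site $o$ and its hyperedges. The remaining hypergraph has, up to $o(1)$ in total variation, the law of $G$. From now on, $\mu$ and $\eta_j$ refer to this remaining hypergraph.

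The site $o$ has a Poisson number $n$ of hyperedges, with mean $d=k\alpha=\lambda2^{k-1}$. Up to an event of probability $o(1)$, their other vertices are independent uniform sites. Let $\mathbb E'$ denote the average over these hyperedges, with $G$ and $\underline X$ fixed.

For a new hyperedge $a$ and a pattern $\chi$ at $o$, let $B_a(\chi)$ be the probability that $a$ is monochromatic in some copy when its other vertices $j$ are drawn independently from $\eta_j$. By inclusion–exclusion,
$$B_a(\chi)=\sum_{\emptyset\ne S\subseteq[y]}(-1)^{|S|+1}\prod_{j\in a\setminus o}\eta_j\{\sigma^s=\chi^s\text{ for all }s\in S\}.\tag{C2}$$
Define $\bar B_a(\chi)$ in the same way with $\mu_j$ in place of $\eta_j$. By spin-flip symmetry, $\bar B_a$ is even in $\chi$ and at most $y2^{1-k}$. Put
$$\bar\eta(\chi)\propto\nu(\chi)\prod_a\big(1-\bar B_a(\chi)\big),\qquad L(\chi)=\prod_a\frac{1-B_a(\chi)}{1-\bar B_a(\chi)},\qquad\ell=\bar\eta(L).$$
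The law $\bar\eta$ is even and does not depend on $\underline X$.

W.h.p. the neighbors of $o$ are at mutual distance greater than $2R$ in $G$. Condition on the spins at distance at least $R+1$ from $o$. Under $\mu$, the neighbors are then independent with laws $\eta_j$. This has two consequences.

- Under the measure on $G^+$, the conditioning spins have their $\mu$-law re-weighted by $\ell/\langle\ell\rangle$.
- Given these spins, $\eta_o^{R+1}(\chi)=\bar\eta(\chi)L(\chi)/\ell$.

**Lemma 8.** *Define $r(\chi)$ by*
$$L(\chi)=1-\lambda(k-1)\,m\cdot\chi+r(\chi).$$
*Then $\limsup_N\mathbb E\langle\|r\|_\infty^2\rangle\le\tau D_R$.*

*Proof.* We have $0\le L\le2^n$, and $n$ is independent of $(G,\underline X)$. Events of probability $o(1)$ therefore contribute $o(1)$, and we may assume the conclusions of Lemma 7.

Put $\tilde m^s=N^{-1}\sum_j\eta_j(\sigma^s)$. Then
$$\tilde m=m+o(1),\qquad|\tilde m^s|\le\min\{\tau,\sqrt\Delta\}.$$
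Fix $\chi$, and write $B,\bar B$ for the quantities attached to one new hyperedge.

*Second moment.* For a uniform site $j$, Lemma 7(b) gives
$$\mathbb E'\,\eta_j\{\sigma^s=\pm1\}^2=\tfrac14\,\mathbb E'\big(1\pm\eta_j(\sigma^s)\big)^2\le\tfrac14(2+2\tau-u)\le\tfrac12(1-u/3).$$
The corresponding quantity for $\mu_j$ equals $1/4$. In each product of (C2), replace the factors $\eta_j$ by $\mu_j$ one at a time. The vertices are independent, so
$$d\,\mathbb E'(B-\bar B)^2\le4^yk^2\,d\,\Big(\frac{1-u/3}2\Big)^{k-2}\Delta\le\tau\Delta.\tag{C3}$$

*First moment.* The mean of each product in (C2) is the $(k-1)$-th power of the mean of one factor. The terms with $S=\{s\}$ contribute to $d\,\mathbb E'(B-\bar B)$ the amount
$$\lambda\sum_s\big[(1+\chi^s\tilde m^s)^{k-1}-1\big]=\lambda(k-1)\,\tilde m\cdot\chi+O(\tau\sqrt\Delta).$$
For $|S|\ge2$, Lemma 7(a) shows that the mean of one factor is at most $1/2-2^{-y-1}\varepsilon$, both for $\eta_j$ and for $\mu_j$. These two means differ by at most $\sqrt\Delta$. Such terms therefore contribute $O(\tau\sqrt\Delta)$.

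*The product.* Let $W=(B-\bar B)/(1-\bar B)$, so that $L=\prod_a(1-W_a)$. We have $d\,\mathbb E'\bar B^2\le y^2\lambda2^{1-k}$. Together with (C3) and the Cauchy–Schwarz inequality, this gives
$$d\,\mathbb E'W^2\le\tau\Delta,\qquad w:=d\,\mathbb E'W=\lambda(k-1)\,\tilde m\cdot\chi+O(\tau\sqrt\Delta).$$
In particular $|w|\le\tau$ and $w^2\le\tau\sqrt\Delta$. Since $n$ is Poisson,
$$\mathbb E'L=e^{-w},\qquad\operatorname{Var}'L=e^{-2w}\big(e^{d\,\mathbb E'W^2}-1\big)\le\tau\Delta.$$
It follows that $\mathbb E'r(\chi)^2\le\tau\Delta+o(1)$. Sum over $\chi$ and average over $(G,\underline X)$. ∎

Since $\bar\eta$ is even, $\ell=1+\bar\eta(r)$. Let $\mathcal A$ be the event $\langle\ell\rangle\ge1/2$. Lemma 8 and Markov's inequality give
$$\mathbb P(\mathcal A^c)\le\tau D_R+o(1).\tag{C4}$$

### 3. The magnetization

The linear term in Lemma 8 has a large coefficient, but its sign opposes the magnetization. By symmetry among the sites,
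$$\mathbb E\langle|m|^2\rangle^+=\mathbb E\langle m\cdot X_o\rangle^+.$$
The spins at distance at least $R+1$ from $o$ determine $m$ up to $o(1)$. So on $\mathcal A$,
$$\langle m\cdot X_o\rangle^+=\frac{\big\langle\bar\eta\big(L\,m\cdot\chi\big)\big\rangle}{\langle\ell\rangle}+o(1).$$

Insert the expansion of $L$. The constant term contributes zero, because $\bar\eta$ is even. The linear term contributes $-\lambda(k-1)\langle\bar\eta((m\cdot\chi)^2)\rangle\le0$ to the numerator. The remaining term is at most $\sqrt y\,\langle|m|\,\|r\|_\infty\rangle$. By Lemma 8 and (C4),
$$V\le2\sqrt{yV\tau D_R}+y\tau D_R.$$
Hence, with a new $\tau$,
$$V\le\tau D_R.\tag{C5}$$

### 4. The contraction

We claim that
$$\ell\,\|\eta_o^{R+1}-\bar\eta\|_1^2\le8\|L-1\|_\infty^2.$$
If $\ell\ge1/2$, this follows from $\ell\,\|\eta_o^{R+1}-\bar\eta\|_1=\bar\eta(|L-\ell|)\le2\|L-1\|_\infty$. If $\ell<1/2$, the left side is at most $2$, while $\|L-1\|_\infty>1/2$.

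On $\mathcal A$ we therefore have
$$\big\langle\|\eta_o^{R+1}-\bar\eta\|_1^2\big\rangle^+\le16\,\big\langle\|L-1\|_\infty^2\big\rangle.$$
The marginal of $X_o$ is $\langle\eta_o^{R+1}\rangle^+$. Replacing $\bar\eta$ by this marginal costs a factor at most $4$. Lemma 8, (C4) and (C5) now give
$$D_{R+1}\le C\lambda^2k^2V+\tau D_R\le\tau D_R.$$
Since $D_1\le4$ and $\tau<1$ does not depend on $R$, Theorem 1(i) follows. ∎

## Appendix D: Many copies

We prove Theorem 2. Here the constants $c,C>0$ depend only on $\gamma$.

Let $p_i\le1/2$ be the fraction of dissenting copies at site $i$. Call $i$ *typical* if $|p_i-p|\le1/k$. For large $k$, a typical site has a strict majority spin $\xi_i\in\{\pm1\}$. Call a hyperedge *unbalanced* if all its sites are typical and one of the two signs appears at most $j$ times among their majority spins. Let $Y(\underline X)$ be the number of unbalanced hyperedges.

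We show that $Y$ is large, and that replica symmetry would force it to be small.

### 1. Most sites are typical

The function $H(z)+\frac\gamma2(1-2z)^2$ on $[0,1/2]$ has a unique, non-degenerate maximum at $z=p$. The bounds $e^{yH(z)}/(y+1)\le\binom y{yz}\le e^{yH(z)}$ then give
$$\nu(\text{not typical})\le C(y+1)^2e^{-cy/k^2}.$$
Since $y\ge k/g_j\ge(1-p)^{-k}$, the prefactor can be absorbed by decreasing $c$.

By Lemma 4 and $\alpha\le2^k/k^6$, w.h.p. $Z\ge e^{-4yN/k^6}$. Therefore, w.h.p.,
$$\mu\big(\text{more than }N/k^3\text{ sites are not typical}\big)\le\exp\Big(N\Big(\ln2-\frac{cy}{k^5}+\frac{4y}{k^6}\Big)\Big)\to0.\tag{D1}$$

### 2. Unbalanced hyperedges cannot be avoided

Fix $\underline\xi\in\{\pm1\}^N$ and a set $S$ of at most $N/k^3$ sites. Among $k$ independent spins with a common bias, the probability that one sign appears at most $j$ times is smallest at zero bias. Indeed,
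$$\frac d{dq}\,\mathbb P\big(j<\mathrm{Bin}(k,q)<k-j\big)=k\binom{k-1}j\Big[q^j(1-q)^{k-1-j}-q^{k-1-j}(1-q)^j\Big],$$
which has the sign of $1/2-q$. So for large $N$, a uniform hyperedge avoids $S$ and has minority at most $j$ under $\underline\xi$ with probability at least
$$b=b_j(1-2k^{-2}).$$

Condition on the number $M=\alpha N+o(N)$ of hyperedges. By the Chernoff bound, fewer than $Mb/k$ of them have this property with probability at most $e^{-MI}$, where
$$I=\frac bk\ln\frac1k+\Big(1-\frac bk\Big)\ln\frac{1-b/k}{1-b}\ \ge\ (1-o_k(1))\ln\frac1{1-b_j}.$$
The last step uses $b\le-\ln(1-b)$ and $1-b_j\ge1/(k+1)$.

Since $\alpha\ge2\alpha_j$, the failure probability is at most $2^{-(2-o_k(1))N}$. There are only $2^{(1+o_k(1))N}$ pairs $(\underline\xi,S)$. A union bound and (D1) yield
$$\liminf_{N\to\infty}\frac{\mathbb E\langle Y\rangle}{\alpha N}\ge\frac{b_j}{2k}.\tag{D2}$$

### 3. The weight of one hyperedge

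Consider $k$ super-spins with given majority spins $\xi=(\xi_1,\dots,\xi_k)$ and given typical fractions $p_1,\dots,p_k$. Let their dissenting sets be independent uniform subsets of $[y]$ of sizes $yp_l$. Let $\Pi(\xi)$ be the probability that no copy is monochromatic. Let $\mathcal U$ be the set of $\xi$ with minority at most $j$.

**Lemma 9.** *If $C_0$ and $k$ are large enough, then*
$$\sum_{\xi\in\mathcal U}\Pi(\xi)\le\frac{b_j}{k^2}\sum_\xi\Pi(\xi).$$

*Proof.* Let $A_l$ be the set of copies in which the $l$-th spin is $+1$, and put $q_l=|A_l|/y$.

*Upper bound on $\mathcal U$.* For a convex function of a sample sum, the mean without replacement is at most the mean with replacement [22, Theorem 4]. So for a fixed $J\subseteq[y]$ and $z\in[0,1]$,
$$\mathbb E\,z^{|J\cap A_l|}\le\big(1-(1-z)q_l\big)^{|J|}.$$
Iterating over $l$, starting from $z=0$, gives
$$\mathbb P\Big(\bigcap_lA_l=\emptyset\Big)\le\Big(1-\prod_lq_l\Big)^y.$$
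Let $\xi\in\mathcal U$. By symmetry we may assume that it has at most $j$ minus signs. Then $\prod_lq_l\ge cg_j$, so
$$\Pi(\xi)\le e^{-cyg_j}.$$

*Lower bound on balanced patterns.* Let $\xi$ have $\lfloor k/2\rfloor$ minus signs, labelled so that $\xi_1=-1$ and $\xi_2=+1$. Let $J_\pm$ be the set of copies in which the spins $3,\dots,k$ all equal $\pm1$. With $g_*=(p(1-p))^{k/2}$, we have
$$|J_\pm|\le y(p+1/k),\qquad\mathbb E|J_\pm|\le Cyg_*.$$

No copy is monochromatic if the first dissenting set avoids $J_+$ and the second avoids $J_-$. Put $p'=p+1/k$, which is bounded away from $1/2$ for large $k$. A uniform set of size at most $yp'$ avoids a fixed set $J$ of size at most $yp'$ with probability at least
$$\Big(1-\frac{p'}{1-p'}\Big)^{|J|}\ge e^{-C|J|}.$$
Jensen's inequality gives $\Pi(\xi)\ge e^{-Cyg_*}$.

*Comparison.* Balanced patterns form a fraction at least $1/(k+1)$ of all patterns, and $\mathcal U$ forms a fraction $b_j$. The ratio of the two sums in the lemma is thus at most
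$$(k+1)\,b_j\exp(-cyg_j+Cyg_*).$$
We have $g_j/g_*=((1-p)/p)^{k/2-j}$. Choose $C_0$ so that $Cg_*\le cg_j/2$. Since $yg_j\ge k$, the ratio is at most $(k+1)b_je^{-ck/2}\le b_j/k^2$. ∎

### 4. Conclusion

Suppose that $\mu$ is replica symmetric. Let $a$ be a uniform hyperedge independent of $G$, and let $\Omega_a$ indicate that it is monochromatic in no copy. The Mecke formula for Poisson processes gives
$$\frac{\mathbb E\langle Y\rangle}{\alpha N}=\mathbb E\,\frac{\langle\Omega_a\,\mathbf 1\{a\text{ is unbalanced}\}\rangle}{\langle\Omega_a\rangle}+o(1).\tag{D3}$$
The error term accounts for the event that $G+a$ has no solution, on which we set the ratio to zero.

Consider the product of the marginals of the $k$ sites of $a$. Each marginal is invariant under permutations of the copies and under the spin flip. Given the dissenting fractions, the majority spins and the dissenting sets are therefore independent and uniform.

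Under this product law, $\Omega_a$ has mean at least $2^{-4y}$. Indeed, $\Omega_a=1$ if two sites have majority $+1$ and disjoint dissenting sets, and two others have majority $-1$ and disjoint dissenting sets. This is possible for all dissenting fractions at most $1/2$, with ties assigned either sign.

This lower bound does not depend on $N$. By replica symmetry, we may thus replace the joint law in (D3) by the product law, at a cost $o(1)$. Applying Lemma 9 to each choice of typical fractions bounds the resulting ratio by $b_j/k^2$. Hence
$$\limsup_{N\to\infty}\frac{\mathbb E\langle Y\rangle}{\alpha N}\le\frac{b_j}{k^2}.$$
This contradicts (D2) and proves Theorem 2. ∎
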